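\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Covariance Regression with High-Dimensional Predictors\\ and an Unknown High-Dimensional Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance regression relates the log variance of a linear projection of a $p$-dimensional outcome to $q$ predictors. When $q$ exceeds the number $n$ of subjects, the available rates and limit laws for the coefficients treat the projection as known. We obtain the same rate and the same limiting variance when the projection is estimated. The procedure runs in polynomial time, and both $p$ and $q$ may exceed the total number of observations. The covariance matrices need to share only one eigenvector, which is identified as the leading component. Neither irrepresentability nor independence between active and inactive predictors is assumed. With $k$ nonzero loadings, $s$ nonzero coefficients and a regular design, the number of observations needed to learn the projection is $\min(p,k^2)\min(s,\sqrt q,\sqrt n)$, up to logarithmic factors. We prove that all low-degree polynomial estimators fail below this threshold, including in a range where exhaustive search is consistent.
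\end{abstract}

\noindent{\small\textbf{Keywords:} Computational threshold; Covariance regression; Cross-fitting; Oracle inference; Semidefinite programming.}

\section{Introduction}

This paper concerns regression for covariance matrices when the outcome and the predictors are both high dimensional. Subject $i=1,\dots,n$ contributes $T_i$ vectors $y_{it}\sim\mathcal N(0,\Sigma_i)$ in $\R^p$. All $M=\sum_iT_i$ vectors are independent. The subject also has a predictor vector $x_i\in\R^q$ whose first entry is one. The model of \citet{zhao21a} postulates a unit vector $\gamma\in\R^p$ and a coefficient $\beta^*\in\R^q$ with
\begin{equation}\label{model}
\log(\gamma^\top\Sigma_i\gamma)=x_i^\top\beta^*,\qquad i=1,\dots,n.
\end{equation}
In brain imaging, $\gamma$ describes a network of regions, and $\beta^*$ describes how its activity varies across subjects. Neither is known in practice. We let $s$ and $k$ bound the numbers of nonzero entries of $\beta^*$ and $\gamma$. The dense case $k=p$ is allowed.

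For fixed $q$, \citet{zhao21b} show consistency when $p=O(\max_iT_i)$ and the $\Sigma_i$ share all their eigenvectors. The case $q>n$ is due to \citet{he24}, whose theorems take $\gamma$ as known. Their Theorem 2 gives an error of order $\sqrt{s\log q/M}$ and no false selections, under restricted strong convexity and irrepresentability. Their Theorem 5 gives a normal limit for the multi-splitting estimator of \citet{fei21}. It uses sure screening and independence between active and inactive predictors. They remark without proof that an estimated $\gamma$ may be substituted. Their open problems include a partially common eigenstructure, joint inference on the coefficients, and the case where $p$ and $q$ are both large. \citet{vazquez23} weaken the independence condition for generalized linear models with an observed response. Other high-dimensional covariance regressions, such as that of \citet{kim26}, involve no unknown projection.

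An unknown $\gamma$ creates two difficulties. The likelihood is not jointly convex, and it is not clear how to find either parameter without the other. Also, the plug-in response $\hat\gamma^\top\hat\Sigma_i\hat\gamma$ has a bias that is quadratic in the error of $\hat\gamma$. For dense $\gamma$, that squared error is typically of order $p/M$, which exceeds $M^{-1/2}$ once $p\gg\sqrt M$.

Our tools for the first difficulty come from principal component analysis (PCA). Sums of Kronecker squares of slices were used in tensor PCA by \citet{hopkins15}. Semidefinite relaxations with an $\ell_1$ constraint or penalty are due to \citet{daspremont07} and \citet{vu13}, and truncated power iteration to \citet{yuan13}. For the second difficulty we follow \citet{kl16}. They bound linear forms of a sample eigenvector and correct its bias using two independent estimates. The closest computational result is that of \citet{choo21}. For a symmetric sparse tensor of order three in Gaussian noise, their threshold for the squared signal-to-noise ratio is $\min(k^3,p^{3/2})$, up to logarithms. Our threshold takes this form when $s=k$ and $q=p\le n$.

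The procedure has two parts.
\begin{enumerate}
\item \textbf{Surrogate responses.} A convex program locates $\gamma$. Two independent refinements then give responses that can replace the sample variances along the true $\gamma$.
\item \textbf{Estimation and inference.} A penalized regression and a one-step correction are applied to these responses.
\end{enumerate}
There are three contributions.
\begin{itemize}
\item \textbf{Estimation with an unknown projection.} Theorem~\ref{thm:main} attains the known-$\gamma$ rate in polynomial time, with $p$ and $q$ both large and only one common eigenvector. Thresholding gives selection without irrepresentability.
\item \textbf{A computational threshold.} Up to logarithms, learning $\gamma$ requires $M$ to exceed only
\begin{equation}\label{Lambda}
\Lambda=\min(p,k^2)\,\min(s,\sqrt q,\sqrt n).
\end{equation}
Corollary~\ref{cor} states this precisely, and Theorem~\ref{thm:lower} gives a matching lower bound for low-degree polynomials.
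\item \textbf{Inference with no loss of efficiency.} Theorem~\ref{thm:oracle} gives joint normality with the variance that would be attained if $\gamma$ and the active set were known. Theorem~\ref{thm:debias} gives intervals with no minimum size of the nonzero coefficients.
\end{itemize}

Section~\ref{sec:est} treats estimation and the lower bound, and Section~\ref{sec:inf} treats inference. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Estimation}\label{sec:est}

\subsection{Method}

The design $X=(x_1,\dots,x_n)^\top$, with columns $X_1,\dots,X_q$, and the matrices $\Sigma_i$ are fixed. If they are random, the results apply conditionally on them. For $a,h\in\R^n$, put
\[
\omega_i=T_i/M,\qquad \ip ah=\sum_i\omega_ia_ih_i,\qquad \|h\|_n^2=\ip hh,\qquad \Omega=(\ip{X_j}{X_l})_{j,l}.
\]
Products and functions of vectors are taken entrywise. Call $h$ centered if $\ip h1=0$. We center $X_2,\dots,X_q$, which changes only the intercept, and write $\beta_{-1}$ for the slopes. Let $S=\{1\}\cup\operatorname{supp}(\beta^*)$, with $|S|\le s$, and set
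\[
d=\min(p,k^2),\qquad L=\log(pqM).
\]
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

The observations of each subject are divided into six equal folds, so we take $T_i$ to be a multiple of six. For general $T_i\ge6$, drop at most five observations per subject. This reduces $M$ by a factor less than two, and by a factor $1+o(1)$ if $\min_iT_i\to\infty$. Let $\bS_i^f$ be the average of $y_{it}y_{it}^\top$ over fold $f$, and $\bS_i$ the average over all folds. Write
\[
\Sigma(h)=\sum_i\omega_ih_i\Sigma_i,\qquad \bS^f(h)=\sum_i\omega_ih_i\bS^f_i,
\]
and use the same notation for other matrices indexed by subjects.

The constants $K$ and $\kappa$ below are those of the assumptions in Section~\ref{sec:asy}. For a response vector $z\in\R^n$, let $\operatorname{Lasso}(z)$ be any solution of
\begin{equation}\label{lasso}
\underset{\beta}{\text{minimize}}\quad \ip1{e^{X\beta}}-\ip z{X\beta}+\rho\|\beta_{-1}\|_1
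\qquad\text{subject to}\quad\|X\beta\|_\infty\le K+1.
\end{equation}
This criterion is convex even when some $z_i$ are negative, as our surrogate responses may be.

The search for $\gamma$ uses a \emph{dictionary} $\cV$, a collection of at most $q$ nonzero subspaces of centered vectors. The \emph{marginal} dictionary consists of the lines spanned by $X_2,\dots,X_q$. The \emph{joint} dictionary consists of the one space that these columns span. For $V\in\cV$ with a $\ip\cdot\cdot$-orthonormal basis $e_1,\dots,e_r$, define
\[
\hat Q_V=\sum_{j=1}^r\bS^1(e_j)\otimes\bS^2(e_j).
\]
Let $\Pi$ be the permutation matrix with $\Pi(u\otimes v)=v\otimes u$. Partition a $p^2\times p^2$ matrix $Z$ into $p\times p$ blocks $Z_{ll'}$, and let $|Z|_1$ be the sum of the absolute values of its entries. The feasible set is
\[
\cZ=\Big\{Z\succeq0:\ \tr Z=1,\ \ \Pi Z\Pi=Z,\ \ |Z|_1\le k^2,\ \ \sum_{l,l'}\|Z_{ll'}\|_*\le k\Big\}.
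\]
It is convex. Since $\|\gamma\|_1^2\le k$, it contains $Z^*=\gamma\gamma^\top\otimes\gamma\gamma^\top$. The last constraint controls the products of signal and noise in $\hat Q_V$. With the entrywise constraint alone, our argument would give $k^4$ in place of $k^2$.

Finally, let $\mathcal T(w)$ keep the $k'=\min(p,\lceil64k/\kappa^2\rceil)$ entries of $w$ that are largest in absolute value, and rescale the result to unit length. Ties and zero vectors are handled by any fixed rule that returns a unit vector. Algorithm~\ref{alg} gives the procedure. The rotation of the folds is cross-fitting \citep{chernozhukov18}. The algorithm uses polynomially many matrix operations and convex programs of polynomial size. As is customary, we treat these programs as solved exactly.

\begin{algorithm}[t]
\caption{Estimation with an unknown projection.}\label{alg}
\begin{algorithmic}[1]
\For{each of the six cyclic relabelings of the folds}
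\State Maximize $\tr(\hat Q_VZ)$ over $V\in\cV$ and $Z\in\cZ$. From a maximizer $\hat Z$, form $G=\sum_l\hat Z_{ll}$.
\State Compute $\bar\beta=\operatorname{Lasso}\big((\tr(G\bS_i^3))_{i\le n}\big)$ and $a=e^{X\bar\beta}-\ip{e^{X\bar\beta}}1$.
\State For $f=4,5$, compute a unit vector $\hat\gamma_f$. If $p\le k^2$, take the leading eigenvector of $\bS^f(a)$. Otherwise, start from $\mathcal T$ applied to the leading eigenvector of $G$, and repeat $g\leftarrow\mathcal T(\bS^f(a)g)$ for $\lceil4\kappa^{-1}\log M\rceil$ steps.
\State Choose signs with $\hat\gamma_4^\top\hat\gamma_5\ge0$. For each $i$, record $\hat\gamma_4^\top\bS^6_i\hat\gamma_5/\max(\hat\gamma_4^\top\hat\gamma_5,1/2)$.
\EndFor
\State Let $\hat z_i$ be the average of the six values recorded for subject $i$.
\State Return $\hat\beta=\operatorname{Lasso}(\hat z)$ and $\hat S=\{1\}\cup\{j:|\hat\beta_j|>\tau\}$.
\end{algorithmic}
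\end{algorithm}

\subsection{Asymptotic properties}\label{sec:asy}

Put $\lambda=e^{X\beta^*}$, $\lambda^\circ=\lambda-\ip\lambda1$ and $\Psi_i=\Sigma_i-\lambda_i\gamma\gamma^\top$. With $e_{ij}$ denoting entry $i$ of $e_j$, define
\[
b=\|\lambda^\circ\|_n,\qquad \theta^2=\max_{V\in\cV}\sum_j\ip{e_j}\lambda^2,\qquad \ell=\max_{V\in\cV}\max_i\sum_je_{ij}^2 .
\]
Thus $b$ is the overall size of the covariate effect, and $\theta\le b$ is the part of it seen by the dictionary. The leverage $\ell$ satisfies $\ell\ge\dim V\ge1$. For constants $K\ge1$ and $\kappa\in(0,1]$, we assume the following.
\begin{itemize}
\item[(A1)] (Boundedness) $\|x_i\|_\infty\le K$, $|x_i^\top\beta^*|\le K$ and $\|\Sigma_i\|\le K$ for all $i$.
\item[(A2)] (Restricted eigenvalue) $\|Xv\|_n^2\ge\kappa\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$.
\item[(A3)] (One common eigenvector) $\Sigma_i\gamma=\lambda_i\gamma$ for all $i$, and $\gamma$ has at most $k\le p$ nonzero entries.
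\item[(A4)] (Leading component) $\theta>0$, $\|\Psi(\lambda^\circ)\|\le(1-\kappa)b^2$, and $\|\sum_j\Psi(e_j)^2\|^{1/2}\le(1-\kappa)\theta$ for every $V\in\cV$.
\end{itemize}

Assumption (A2) plays the role of restricted strong convexity. For equal $T_i$ and bounded i.i.d.\ predictors with a well-conditioned second moment matrix, it holds with high probability once $n/s$ exceeds a power of $\log q$ \citep{rudelson13}. Under (A3), the matrices $\Psi_i$ need not commute, and no eigenvalue gap is required of any $\Sigma_i$ or of their average.

Model~\eqref{model} can hold for several projections, so a theorem with unknown $\gamma$ must specify its target. Assumption (A4) does so. Its first bound says that, for each unit $u\perp\gamma$, the weighted least squares slope of $u^\top\Sigma_iu$ on $\lambda_i$ is at most $1-\kappa$ in absolute value. Its second bound makes the corresponding comparison through the dictionary. By Bessel's inequality, both hold if $\|\sum_i\omega_i\{\Psi_i-\Psi(1)\}^2\|^{1/2}\le(1-\kappa)\theta$. More generally, variation in $\Psi_i$ that is orthogonal to $\lambda^\circ$ and to the dictionary is not restricted by (A4).

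From now on, $c,C,C_0,C_1,C_2$ are positive constants depending only on $K$ and $\kappa$, and $c,C$ may change from line to line. The constants $C_0,C_1,C_2$ are taken sufficiently large, in this order. We set $\rho=C_0\sqrt{\log q/M}$ and $\tau=C_2\sqrt{s\log q/M}$. The sample size condition is
\begin{equation}\label{size}
Mb^4\ge C_1\Big(s\log q+\frac{d\sqrt\ell\,L^2}{\theta^2}\Big).
\end{equation}
Since $\theta\le b\le K$, it implies
\[
\varepsilon:=\frac{\sqrt d\,L}{\sqrt M\,b^2}\le \frac K{\sqrt{C_1}}.
\]

If $\gamma$ were known, the responses would be $z_i^*=\gamma^\top\bS_i\gamma$. The first result shows that, in every fixed linear statistic, replacing $z^*$ by $\hat z$ costs only a fraction $O(\varepsilon)$ of the sampling error.

\begin{prop}\label{prop}
Under (A1)--(A4) and \eqref{size}, there is an event $\cE$ with $\PP(\cE)\ge1-Cq^{-2}$ such that, for every fixed $h\in\R^n$ and $t\ge1$,
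\[
\PP\left(\cE\cap\left\{|\ip h{\hat z-z^*}|>C\varepsilon\Big(\|h\|_n\sqrt{\frac tM}+\|h\|_\infty\frac tM\Big)\right\}\right)\le Ce^{-t}.
\]
On $\cE$, every $\hat\gamma_f$ satisfies $\sin\angle(\hat\gamma_f,\gamma)\le Cb^{-1}\sqrt{dL/M}$. If $p>k^2$, this holds with $k$ in place of $d$.
\end{prop}

\begin{thm}\label{thm:main}
Under (A1)--(A4) and \eqref{size}, with probability at least $1-Cq^{-2}$, the output of Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(1)] Estimation:
\[
\|\hat\beta-\beta^*\|_2+\|X(\hat\beta-\beta^*)\|_n+\frac{\|\hat\beta-\beta^*\|_1}{\sqrt s}\le C_2\sqrt{\frac{s\log q}M}.
\]
\item[(2)] Selection: $\{j:|\beta_j^*|>2\tau\}\subseteq\hat S\subseteq S$.
\end{itemize}
If instead all $\Sigma_i$ are equal, (A1) holds and $M\ge\log q$, then $\hat\beta_{-1}=0$ with probability at least $1-Cq^{-2}$.
\end{thm}

The bound in (1) has the order obtained by \citet{he24} for known $\gamma$. It does not involve $p$, $k$ or $b$. These enter only through \eqref{size}, which we now make explicit.

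\begin{cor}\label{cor}
Assume (A1), (A2) and $b>0$. For the marginal dictionary, \eqref{size} holds if $Mb^6\ge C\,d\,s\,L^2$. For the joint dictionary, it holds if $Mb^6\ge C(s\log q+d\sqrt\ell\,L^2)$, and in that case
\[
\ell\le\min\Big\{\frac M{\min_iT_i},\ \frac{K^2q}{\mu_{\min}(\Omega)}\Big\},
\]
where $\mu_{\min}$ denotes the smallest eigenvalue.
\end{cor}

Suppose that the $T_i$ are comparable, and that $\mu_{\min}(\Omega)\ge c$ whenever $n\ge Cq\log q$, as is the case for the random designs mentioned above. Then $\ell\le C\min(n,q\log q)$. If $1/b$ is at most a power of $L$, the better of the two requirements is $M\gtrsim s+\Lambda$, up to powers of $L$. For example, when $s$ is bounded, $\gamma$ may be dense with $p$ nearly as large as $M$. When $k^2s$ is polynomially smaller than $M$, both $\log p$ and $\log q$ may grow as a small power of $M$.

\subsection{Lower bound}

The model has about $k+s$ free parameters of interest, whereas $\Lambda$ is a product. The next theorem shows that low-degree polynomial estimators cannot avoid this product. Its constants are absolute.

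\begin{thm}\label{thm:lower}
Let $T_i=T$, $1\le k\le p$, $2\le s\le q$, $n\ge Cs\log q$ and $b_0=(64\log n)^{-1/2}$. Let $D\ge1$ be an integer with $\eta^2:=CD^3M/\Lambda\le1$. There are a design, whose joint dictionary has $\ell\le C\min(n,q)$, and a finite family $\mathcal P$ of models with the following properties.
\begin{itemize}
\item[(1)] One member has $\Sigma_i\equiv I$. All others have $\|\beta^*_{-1}\|_2=b_0$ and $b\ge b_0/4$, and satisfy (A1)--(A4) for both dictionaries with $K=2$ and $\kappa=1/4$.
\item[(2)] Every estimator $F$ whose coordinates are polynomials of degree at most $D$ in the entries of the $y_{it}$ satisfies
\[
\max_{\mathcal P}\E\|F-\beta^*_{-1}\|_2^2\ge\frac{b_0^2}{(1+\eta)^2}.
\]
The coefficients of $F$ may depend on the design in any way.
\item[(3)] Under each member of $\mathcal P$, maximum likelihood over $\mathcal P$ estimates $\beta^*_{-1}$ with squared error at most $C(k+s)L/M$, with probability at least $1-q^{-2}$.
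\end{itemize}
\end{thm}

The zero estimator has maximum risk $b_0^2$. Polynomials of degree $D$ are therefore asymptotically no better than zero when $M=o(\Lambda/D^3)$. On the same family, Algorithm~\ref{alg} estimates the slopes at the known-$\gamma$ rate once $M\ge C(\Lambda+s)L^5$.

For a concrete case, take $k=p=n=M^{0.8}$ and $q=M$. If $s=M^{0.1}$, Theorem~\ref{thm:main} applies. If $s=M^{0.3}$, all polynomials of degree at most $M^{0.03}$ fail, although exhaustive search is consistent.

\section{Inference}\label{sec:inf}

\subsection{Method}

To estimate $c^\top\beta^*$, take an initial estimator $\beta^\circ$ and a direction $m\in\R^q$, and form
\begin{equation}\label{onestep}
\hat\psi=c^\top\beta^\circ+\ip{Xm}{\hat z\,e^{-X\beta^\circ}-1},\qquad \hat\sigma^2=2\|Xm\|_n^2.
\end{equation}
The correction is based on the Gaussian likelihood score, with $\hat z$ as the response. We use two choices.

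For the \emph{refitted} estimator, fix a set $J$ of coefficients of interest with $|J|\le s$, and let $c$ be supported on $J$. Put $\hat A=\hat S\cup J$. Let $\beta^\circ$ solve \eqref{lasso} with $z=\hat z$ and $\rho=0$, among vectors supported on $\hat A$. Let $m$ equal $\Omega_{\hat A}^{-1}c_{\hat A}$ on $\hat A$ and zero elsewhere, where $\Omega_{\hat A}$ is the principal submatrix.

For the \emph{debiased} estimator, let $c$ be the $j$th coordinate vector and $\beta^\circ=\hat\beta$. Choose $m$ from the design alone so that $\|\Omega m-c\|_\infty$ is small. This construction is due to \citet{zhang14} and \citet{javanmard14}.

\subsection{Asymptotic properties}

Consider a sequence of models satisfying (A1)--(A4) and \eqref{size}, with $K$ and $\kappa$ fixed, $q\to\infty$ and $\varepsilon\to0$. The last condition holds whenever the ratio of the two sides of \eqref{size} diverges.

\begin{thm}\label{thm:oracle}
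Suppose that $s^2/M\to0$ and $\PP(S\subseteq\hat S)\to1$. The latter holds if all nonzero slopes exceed $2\tau$ in absolute value. Let $A=S\cup J$. For any nonrandom $c\ne0$ supported on $J$, the refitted estimator satisfies
\[
\frac{\sqrt M(\hat\psi-c^\top\beta^*)}{\hat\sigma}\overset{\mathcal D}\longrightarrow\mathcal N(0,1),
\qquad \PP\big(\hat\sigma^2=2c_A^\top\Omega_A^{-1}c_A\big)\to1.
\]
\end{thm}

With $\gamma$ and $A$ known, the Fisher information for $\beta_A$ is $M\Omega_A/2$, so the estimator attains the oracle variance. For $J=\{j\}$, this is the variance in Theorem 5 of \citet{he24}, taken conditionally on the design. For $J$ of fixed size, the Cram\'er--Wold device gives joint normality.

\begin{thm}\label{thm:debias}
Suppose that $\|\Omega m-c\|_\infty\,s\sqrt{\log q}\to0$ and $\|Xm\|_\infty\,s\log q\log M/\sqrt M\to0$. Then the debiased estimator satisfies
\[
\frac{\sqrt M(\hat\psi-\beta_j^*)}{\hat\sigma}\overset{\mathcal D}\longrightarrow\mathcal N(0,1).
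\]
\end{thm}

Theorem~\ref{thm:debias} needs no screening property. In both theorems, $\hat\psi\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt M$ is a confidence interval of asymptotic level $1-\alpha$, where $\Phi$ is the standard normal distribution function. The variance is explicit, so no resampling is needed.

\section{Discussion}\label{sec:disc}

Above the sample size \eqref{size}, an unknown projection does not change the rate for $\beta^*$. When $\varepsilon\to0$, it does not change the limiting variance either. The price of not knowing $\gamma$ is the threshold $\Lambda$, in which the complexities of the outcome and of the predictors multiply.

Several limitations remain. First, the results concern Algorithm~\ref{alg} and not the alternating algorithm of \citet{he24}. They use the identification condition (A4) and bounds on $\|\Sigma_i\|$ and $|x_i^\top\beta^*|$, which are not among that paper's stated assumptions. Selection is obtained by thresholding $\hat\beta$. Second, the tuning uses $K$, $\kappa$ and $k$, and the threshold $\tau$ also uses $s$. The powers of $b$ and $L$ have not been optimized. Third, the convex program has of order $p^4$ variables, and we report no numerical results. Finally, Theorem~\ref{thm:lower} is unconditional for polynomials, but is only evidence about other efficient algorithms. Low-degree lower bounds do not imply polynomial-time hardness in general \citep{mao26}. A reduction from a standard hard problem would be of interest, as would confidence sets for $\gamma$.

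\appendix
\counterwithin{equation}{section}
\counterwithin{thm}{section}
\section*{Appendix}

\section{Additional Theoretical Results}

\subsection{Two lemmas}

We use Theorem 6.2 of \citet{tropp12}. Let $Y_l$ be independent centered symmetric $N\times N$ matrices with $\E Y_l^r\preceq\frac{r!}2R^{r-2}V_l$ for all $r\ge2$, where $V_l\succeq0$. Then the largest eigenvalue of $\sum_lY_l$ exceeds $u$ with probability at most $N\exp\{-u^2/(2\|\sum_lV_l\|+2Ru)\}$.

\begin{lem}\label{lem:conc}
Assume (A1). Either let $\Delta_i=\bS_i^f-\Sigma_i$ and $p_0=p$, or let $\Delta_i=\tr\{F(\bS_i^f-\Sigma_i)\}$ for a fixed matrix $F$ with $\|F\|_*\le1$ and $p_0=1$. Let $B_i$ be fixed $N_1\times N_2$ matrices, and put
$v^2=\max\{\|\sum_i\omega_iB_iB_i^\top\|,\|\sum_i\omega_iB_i^\top B_i\|\}$.
For $t>0$, with probability at least $1-p_0(N_1+N_2)e^{-t}$,
\[
\Big\|\sum_i\omega_i\Delta_i\otimes B_i\Big\|\le C\Big(v\sqrt{\frac{p_0t}M}+\max_i\|B_i\|\frac{p_0t}M\Big).
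\]
\end{lem}

\begin{proof}
For one observation $y\sim\mathcal N(0,\Sigma)$, let $E$ be $yy^\top-\Sigma$ or $\tr\{F(yy^\top-\Sigma)\}$, respectively. We claim that
\begin{equation}\label{mom}
\|\E E^r\|\le r!\,C^rp_0^{r-1},\qquad r\ge2.
\end{equation}
In the scalar case, use the singular value decomposition of $F$ and the fact that $(u^\top y)(w^\top y)$ has $L^r$ norm at most $Cr$ for unit $u,w$.

In the matrix case, expand $u^\top E^ru$ into $2^r$ terms, for a unit $u$. A term with $j\ge1$ factors $yy^\top$ is a product of two linear forms in $y$ and $j-1$ quadratic forms $y^\top\Sigma^ly$. Minkowski's inequality gives $\E\|y\|_2^{2l}\le(2Kp)^ll!$. By the Cauchy--Schwarz inequality, the term has absolute mean at most $\sqrt3K^r(4p)^{j-1}(j-1)!$. The term with $j=0$ is at most $K^r$. This proves \eqref{mom}.

Let $\tilde B_i=\left(\begin{smallmatrix}0&B_i\\B_i^\top&0\end{smallmatrix}\right)$. The norm in question is the largest eigenvalue of the sum of $(6/M)E\otimes\tilde B_i$ over the observations in the fold. We have
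\[
\E(E\otimes\tilde B_i)^r\preceq\|\E E^r\|\,\|B_i\|^{r-2}\,I\otimes\tilde B_i^2.
\]
Tropp's inequality thus applies with $R=Cp_0\max_i\|B_i\|/M$ and $\|\sum_lV_l\|\le Cp_0v^2/M$.
\end{proof}

The next lemma is the usual lasso argument \citep{bickel09}, with an approximation error.

\begin{lem}\label{lem:lasso}
Assume (A1) and (A2). Let $z=\lambda+w+\xi$ with $\max_j|\ip{X_j}w|\le\rho/2$, and let $v=\operatorname{Lasso}(z)-\beta^*$. Then $\|Xv\|_n\le C(\|\xi\|_n+\rho\sqrt s)$. If $\xi=0$, then also $\|v\|_1\le4\sqrt s\|v\|_2$ and $\|v\|_2\le C\rho\sqrt s$.
\end{lem}

\begin{proof}
Compare the criterion at the minimizer and at $\beta^*$. The exponential has second derivative at least $e^{-K-1}$ on the feasible range, so
\[
c\|Xv\|_n^2\le\ip{w+\xi}{Xv}+\rho\|v_S\|_1-\rho\|v_{S^c}\|_1.
\]
Hence
\[
c\|Xv\|_n^2+\tfrac\rho2\|v\|_1\le\|\xi\|_n\|Xv\|_n+2\rho\sqrt s\|v\|_2.
\]
If $\|v\|_1>4\sqrt s\|v\|_2$, then $c\|Xv\|_n^2<\|\xi\|_n\|Xv\|_n$. This gives the first claim, and it is impossible when $\xi=0$. Otherwise (A2) gives $\|v\|_2\le\kappa^{-1/2}\|Xv\|_n$, and all claims follow.
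\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

It suffices to treat one labeling of the folds, since $\hat z$ and $z^*$ are averages over the six labelings. Put $W^f(h)=\bS^f(h)-\Sigma(h)$. The event $\cE$ is the intersection, over the labelings, of the events supplied by Lemma~\ref{lem:conc} in Steps 1--5. Unless stated otherwise, the lemma is applied with $t=CL$. This allows a union bound over any collection of size polynomial in $p,q,M$.

We use $\|\Sigma(h)\|\le K\|h\|_n$ and, for symmetric matrices, the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\Big\|\sum_jA_jB_j\Big\|\le\Big\|\sum_jA_j^2\Big\|^{1/2}\Big\|\sum_jB_j^2\Big\|^{1/2}.
\end{equation}

\paragraph{Step 1: the error in the convex program.}
Fix $V\in\cV$. Let
\[
A_j=\Sigma(e_j)=\ip{e_j}\lambda\gamma\gamma^\top+\Psi(e_j),\qquad Q_V=\sum_jA_j\otimes A_j.
\]
Since $\Psi_i\gamma=0$, (A4) gives $\|\sum_jA_j^2\|\le\theta^2$.

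If $p\le k^2$, let $p_0=p$, $w_j=W^1(e_j)$ and $w_j'=W^2(e_j)$. Otherwise let $p_0=1$, and let $w_j$ and $w_j'$ be the entries of these matrices at two arbitrary positions that do not depend on $j$. Put $u=p_0L/M$. By \eqref{size}, $u\le\sqrt\ell\,u\le1$.

For any matrices $F_j$, set $B_i=\sum_je_{ij}F_j$. Then $\sum_jw_j\otimes F_j=\sum_i\omega_i\Delta_i\otimes B_i$. By orthonormality, $\sum_i\omega_iB_iB_i^\top=\sum_jF_jF_j^\top$, and likewise for the transposes. We apply Lemma~\ref{lem:conc} four times.

First take $F_j=A_j$. Then $v\le\theta$, and $\|B_i\|\le\sqrt\ell\,\theta$ by \eqref{cs}. Hence
\begin{equation}\label{lin}
\Big\|\sum_jw_j\otimes A_j\Big\|\le C\theta(\sqrt u+\sqrt\ell\,u),
\end{equation}
and the same holds for $w_j'$.

Second, take $F_j$ to be the $j$th unit row vector in $\R^r$. Then $v^2=r\le\ell$ and $\|B_i\|\le\sqrt\ell$, so $\|\sum_jw_j'^2\|^{1/2}\le C\sqrt{\ell u}$.

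Third, for each $i$, the vector $h=\sum_je_{ij}e_j$ has $\|h\|_n\le\sqrt\ell$ and $\|h\|_\infty\le\ell$. Using its entries as scalar weights gives $\|\sum_je_{ij}w_j'\|\le C(\sqrt{\ell u}+\ell u)\le C\sqrt\ell$.

Fourth, condition on fold 2 and take $F_j=w_j'$. The last two bounds control $v$ and $\max_i\|B_i\|$, and yield
\begin{equation}\label{quad}
\Big\|\sum_jw_j\otimes w_j'\Big\|\le C\sqrt\ell\,u.
\end{equation}

The difference $\hat Q_V-Q_V$ has two terms linear in the noise and one quadratic term. Because $\Pi Z\Pi=Z$, both linear terms can be written with the noise as the first factor when they are paired with $Z\in\cZ$. If $p\le k^2$, we bound all three using $\|Z\|_*=1$. If $p>k^2$, the block nuclear norm constraint bounds each linear term by $k$ times the right side of \eqref{lin}. The entrywise constraint bounds the quadratic term by $k^2$ times the right side of \eqref{quad}. In either case, \eqref{size} gives
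\begin{equation}\label{sdperr}
\max_{V\in\cV}\sup_{Z\in\cZ}|\tr\{(\hat Q_V-Q_V)Z\}|\le C\Big(\theta\sqrt{\frac{dL}M}+\frac{d\sqrt\ell\,L}M\Big)\le\frac{C\theta^2b^2}{\sqrt{C_1}}.
\end{equation}

\paragraph{Step 2: locating $\gamma$.}
The matrix $Q_V$ is block diagonal with respect to the four spaces $\gamma\otimes\gamma$, $\gamma\otimes\gamma^\perp$, $\gamma^\perp\otimes\gamma$ and $\gamma^\perp\otimes\gamma^\perp$. The first block is $\sum_j\ip{e_j}\lambda^2\le\theta^2$, with equality for some $V$. By \eqref{cs} and (A4), the norms of the other blocks are bounded by
\[
\Big\|\sum_j\ip{e_j}\lambda\Psi(e_j)\Big\|\le(1-\kappa)\theta^2
\quad\text{or}\quad
\Big\|\sum_j\Psi(e_j)\otimes\Psi(e_j)\Big\|\le(1-\kappa)^2\theta^2.
\]
Thus $\tr(Q_VZ)\le\theta^2-\kappa\theta^2\{1-\tr(Z^*Z)\}$ for all $V$ and $Z\in\cZ$. Comparing the maximizer with $Z^*$ and using \eqref{sdperr}, we get $1-\tr(Z^*\hat Z)\le Cb^2/\sqrt{C_1}$. The matrix $G$ is positive semidefinite with trace one, and
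\begin{equation}\label{G}
\gamma^\top G\gamma=\tr\{(I\otimes\gamma\gamma^\top)\hat Z\}\ge\tr(Z^*\hat Z)\ge1-Cb^2/\sqrt{C_1}.
\end{equation}

\paragraph{Step 3: the pilot fit.}
Since $0\preceq\Psi_i\preceq K(I-\gamma\gamma^\top)$, we have $|\tr(G\Sigma_i)-\lambda_i|\le K(1-\gamma^\top G\gamma)$. Condition on folds 1 and 2. Lemma~\ref{lem:conc} with $F=G$ and $t=3\log q$ gives $\max_j|\tr\{GW^3(X_j)\}|\le\rho/2$. By Lemma~\ref{lem:lasso}, \eqref{G} and \eqref{size},
\[
\|a-\lambda^\circ\|_n\le C(1+C_0)b^2/\sqrt{C_1}\le\kappa b^2/(4K).
\]
Put $\mu=\ip a\lambda$, so that $\Sigma(a)=\mu\gamma\gamma^\top+\Psi(a)$. The last bound and (A4) give
\begin{equation}\label{gap}
|\mu-b^2|\le\kappa b^2/4,\qquad\|\Psi(a)\|\le(1-3\kappa/4)b^2\le(1-\kappa/2)\mu.
\end{equation}
Also $\|a\|_n\le2b$ and $\|a\|_\infty\le C$. We now condition on folds 1--3. The constants in the remaining steps do not depend on $C_0$ or $C_1$.

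In Steps 4 and 5, we show that $\hat\gamma_f$ is proportional to $\gamma+\delta_f$, with $\delta_f\perp\gamma$ and
\begin{equation}\label{delta}
\|\delta_f\|_2\le Cb^{-1}\sqrt{dL/M}\le C\varepsilon b.
\end{equation}
We also show that, for each fixed matrix $B$ and $t\ge1$,
\begin{equation}\label{bil}
\PP\big(\cE\cap\{|\delta_4^\top B\delta_5|>C\varepsilon\|B\|\sqrt{t/M}\}\big)\le Ce^{-t}.
\end{equation}

\paragraph{Step 4: the case $p\le k^2$.}
Here $\sqrt{pL/M}\le\varepsilon b^2$. Lemma~\ref{lem:conc} gives
\[
\|W^f(a)\|\le Cb\sqrt{pL/M}\le\kappa\mu/8,\qquad
\|\bS^f(a^2)\|\le K\|a\|_n^2+Cb\sqrt{pL/M}\le Cb^2.
\]
Let the columns of $U$ be an orthonormal basis of $\gamma^\perp$. Put $N=U^\top\bS^f(a)U$ and $\phi=U^\top\bS^f(a)\gamma=U^\top W^f(a)\gamma$. Then
\begin{equation}\label{perp}
\|N\|\le(1-3\kappa/8)\mu,\qquad\|U^\top\bS^f(a^2)U\|\le Cb^2.
\end{equation}
The largest eigenvalue $\hat\mu$ of $\bS^f(a)$ satisfies $|\hat\mu-\mu|\le\kappa\mu/8$, so $\hat\mu-\|N\|\ge\kappa\mu/4$. The eigenvector equation therefore gives $\delta_f=U(\hat\mu I-N)^{-1}\phi$, and \eqref{delta} follows. With $R=(\mu I-N)^{-1}$, we have $\|R\|\le C/b^2$ and $|\hat\mu-\mu|\,\|R\|\le1/3$. Hence
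\begin{equation}\label{neumann}
\delta_f=\sum_{j\ge0}(\mu-\hat\mu)^j\,UR^{j+1}\phi.
\end{equation}

By (A3) and normality, $\gamma^\top y_{it}$ is independent of $U^\top y_{it}$. Condition on all the vectors $U^\top y_{it}$ in fold $f$. These determine $R$ and whether \eqref{perp} holds. When it does,
\[
\phi=\frac6M\sum_{i,t}a_i(\gamma^\top y_{it})U^\top y_{it}
\]
is centered Gaussian with covariance $(6/M)U^\top\bS^f(a^2\lambda)U\preceq(Cb^2/M)I$. Fix $w\in\R^p$. Outside an event of probability at most $\sum_j2e^{-t-j}$,
\[
|w^\top UR^{j+1}\phi|\le C\|w\|_2\|R\|^{j+1}b\sqrt{(t+j)/M}\qquad\text{for all }j\ge0.
\]
On $\cE$, summing in \eqref{neumann} then gives $|w^\top\delta_f|\le C\|w\|_2b^{-1}\sqrt{t/M}$. Apply this with $f=5$ and $w=B^\top\delta_4$, conditionally on fold 4. Together with \eqref{delta}, it proves \eqref{bil}.

\paragraph{Step 5: the case $p>k^2$.}
Let $w\in\R^p$, let $I_1$ be the set of entries kept by $\mathcal T(w)$, and let $I_0=\operatorname{supp}(\gamma)$. Each omitted entry is no larger than each kept entry in absolute value. So either $I_0\subseteq I_1$, or
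\[
\|w_{I_0\setminus I_1}\|_2^2\le\frac{|I_0\setminus I_1|}{|I_1\setminus I_0|}\|w_{I_1\setminus I_0}\|_2^2\le\frac k{k'}\|w_{I_1\setminus I_0}\|_2^2\le\frac{\kappa^2}{64}\|w_{I_1\setminus I_0}\|_2^2.
\]
For any nonzero multiple $v$ of $\gamma$, we have $w_{I_1}-v=(w-v)_{I_0\cup I_1}-w_{I_0\setminus I_1}$. Therefore
\begin{equation}\label{trunc}
\sin\angle(\mathcal T(w),\gamma)\le(1+\kappa/8)\|(w-v)_{I_0\cup I_1}\|_2/\|v\|_2.
\end{equation}
By \eqref{G}, the leading eigenvector of $G$ has squared sine at most $Cb^2/\sqrt{C_1}$ with $\gamma$. By \eqref{trunc}, the starting angle is then as small as desired when $C_1$ is large.

Let $\zeta$ be the supremum of $u^\top W^f(a)u'$ over unit vectors with at most $2k'$ nonzero entries. Take a $1/4$-net on each support. This gives at most $(9p)^{4k'}$ pairs, and $\zeta$ is at most twice the maximum over them. The scalar case of Lemma~\ref{lem:conc} with $t=CkL$ yields $\zeta\le Cb\sqrt{kL/M}$.

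Let $g$ be an iterate whose sine with $\gamma$ is $\sigma$. Use \eqref{trunc} with $w=\bS^f(a)g$ and $v=\mu(\gamma^\top g)\gamma$. By \eqref{gap}, the next sine is at most
\[
\frac{1+\kappa/8}{\sqrt{1-\sigma^2}}\Big\{\Big(1-\frac\kappa2\Big)\sigma+\frac\zeta\mu\Big\}\le\Big(1-\frac\kappa4\Big)\sigma+\frac{2\zeta}\mu,
\]
provided that $(1-\sigma^2)^{-1/2}\le1+\kappa/8$. Since $\zeta/\mu\le C\varepsilon b$ is small, this proviso holds at every step. The final sine is at most $1/M+8\zeta/(\kappa\mu)$. Hence
\[
\|\delta_f\|_2^2\le\frac{CkL}{Mb^2}=\frac{C\varepsilon}{\sqrt M}.
\]
This proves \eqref{delta}, \eqref{bil} and the sharper angle bound in the proposition.

\paragraph{Step 6: the surrogate responses.}
By \eqref{delta}, $\hat\gamma_4^\top\hat\gamma_5>1/2$ on $\cE$. The value recorded for subject $i$, minus $\gamma^\top\bS_i^6\gamma$, therefore equals $\tr(F\bS_i^6)/(1+\delta_4^\top\delta_5)$, where
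\[
F=\delta_4\gamma^\top+\gamma\delta_5^\top+\delta_4\delta_5^\top-(\delta_4^\top\delta_5)\gamma\gamma^\top,\qquad\|F\|_*\le C\varepsilon.
\]
By (A3), $\delta_f^\top\Sigma_i\gamma=0$. Thus
\[
\tr\{F\bS^6(h)\}=\delta_4^\top\{\Psi(h)-\ip h\lambda I\}\delta_5+\tr\{FW^6(h)\}.
\]
Bound the first term by \eqref{bil}, with $\|B\|\le2K\|h\|_n$. Bound the second by Lemma~\ref{lem:conc}, conditionally on folds 1--5. This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:conc} with $F=\gamma\gamma^\top$ to $z^*-\lambda$, and Proposition~\ref{prop} to $\hat z-z^*$. For fixed $h$ and $t\ge1$, this gives
\begin{equation}\label{tail}
\PP\Big(\cE\cap\Big\{|\ip h{\hat z-\lambda}|>C\big(\|h\|_n\sqrt{t/M}+\|h\|_\infty t/M\big)\Big\}\Big)\le Ce^{-t},
\end{equation}
with $C$ independent of $C_0$. Take $h=X_j$ and $t=3\log q$. With probability at least $1-Cq^{-2}$, we get $\max_j|\ip{X_j}{\hat z-\lambda}|\le\rho/2$. Lemma~\ref{lem:lasso} gives (1). Part (2) follows from $\|\hat\beta-\beta^*\|_\infty\le\tau$.

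Now let all $\Sigma_i$ be equal. Given folds 1--5, each recorded value is $\tr(F\bS_i^6)$ for some $F$ with $\|F\|_*\le2$, and its mean does not depend on $i$. The columns $X_j$, $j\ge2$, are centered. So Lemma~\ref{lem:conc} gives $\max_{j\ge2}|\ip{X_j}{\hat z}|\le\rho/2$ with the stated probability. If $\beta$ is feasible in \eqref{lasso}, so is $(\beta_1,0)$, because $\beta_1=\ip1{X\beta}$. By Jensen's inequality, passing to $(\beta_1,0)$ lowers the criterion by at least $\rho\|\beta_{-1}\|_1/2$. Hence $\hat\beta_{-1}=0$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $u=\sum_{j\ge2}\beta_j^*X_j$. The derivative of the exponential lies in $[e^{-K},e^K]$ on $[-K,K]$. Writing variances and covariances as sums over pairs of subjects gives
\[
\ip u\lambda\ge e^{-K}\|u\|_n^2,\qquad b\le e^K\|u\|_n.
\]
For the joint dictionary, it follows that $\theta\ge\ip u\lambda/\|u\|_n\ge cb$. For the marginal dictionary, (A2) gives
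\[
\ip u\lambda\le K\theta\|\beta^*_{-1}\|_1\le K\theta\sqrt{s/\kappa}\,\|u\|_n,
\]
so $\theta\ge cb/\sqrt s$. Also $\|X_j\|_n^2\ge\kappa$, so the marginal dictionary has $\ell\le K^2/\kappa$. Substituting in \eqref{size} and using $b\le K$ gives the two conditions.

Finally, $\sum_je_{ij}^2=\sup\{h_i^2:h\in V,\ \|h\|_n=1\}$. Always $h_i^2\le\|h\|_n^2/\omega_i$. For $h=Xv$, also $h_i^2\le K^2q\|v\|_2^2\le K^2q\|h\|_n^2/\mu_{\min}(\Omega)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the low-degree method, surveyed by \citet{kunisky19}. The determinant calculation in Step 3 extends the one for the spiked Wishart model in \citet{bandeira20}.

\paragraph{Step 1: the prior.}
Define a law $\pi(N,j)$ on $\R^N$ as follows. Take $j$ disjoint blocks of $\lfloor N/j\rfloor$ coordinates. In each block, place $\pm j^{-1/2}$ at one position, with uniformly random position and sign. The inner product of two independent draws is $j^{-1}\sum_{l\le j}\zeta_l$. The $\zeta_l\in\{0,\pm1\}$ are independent and symmetric, with variance at most $2j/N$. By Bernstein's inequality, for integers $m\ge1$,
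\begin{equation}\label{overlap}
\Big\|j^{-1}\sum_l\zeta_l\Big\|_{L^m}\le\frac{Cm}{\min(j,\sqrt N)}.
\end{equation}

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^{q-1}$, with average $\bar\xi$. Put $x_i=(1,(\xi_i-\bar\xi)^\top)^\top$. Independently draw $\gamma\sim\pi(p,k)$ and $\alpha/b_0\sim\pi(q-1,s-1)$. With $\sigma=b_0/\sqrt{s-1}$, set
\[
\lambda_i=\frac{\exp(\xi_i^\top\alpha)}{(\cosh\sigma)^{s-1}},\qquad\Sigma_i=I+(\lambda_i-1)\gamma\gamma^\top.
\]
Then \eqref{model} holds with slopes $\alpha$, and $\E(\lambda_i\mid\alpha)=1$. Let
\[
\mathcal G=\{\alpha:\max_i|\xi_i^\top\alpha|\le1/4\},\qquad a_i=(\lambda_i-1)\mathbf 1\{|\xi_i^\top\alpha|\le1/4\}.
\]
Hoeffding's inequality gives $\PP(|\xi_i^\top\alpha|>1/4\mid\alpha)\le2n^{-2}$. When $|\xi_i^\top\alpha|\le1/4$, we have $|\log\lambda_i|\le1/4+b_0^2/2\le1/2$. In particular, $|a_i|<1$.

\paragraph{Step 2: a moment bound.}
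Primes denote a second independent draw of $(\gamma,\alpha)$, with the same design. Let $R=\sum_ia_ia_i'$. Averaging over $\xi_1$, one coordinate at a time, gives
\[
\E\{(\lambda_1-1)(\lambda_1'-1)\mid\alpha,\alpha'\}=\prod_{l\le s-1}(1+\zeta_l\tanh^2\sigma)-1,
\]
where $\alpha^\top\alpha'=\sigma^2\sum_l\zeta_l$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, this is at most $C(|\alpha^\top\alpha'|+1/s)$ in absolute value. Replacing $\lambda_1-1$ and $\lambda_1'-1$ by $a_1$ and $a_1'$ changes the mean by at most $C/n$, by the Cauchy--Schwarz inequality and $\E(\lambda_1^4\mid\alpha)\le C$.

Given $\alpha$ and $\alpha'$, the terms of $R$ are independent and bounded by one. Hoeffding's inequality and \eqref{overlap} therefore give
\[
\|R\|_{L^m}\le\frac{Cmn}{\min(s,\sqrt q,\sqrt n)}.
\]
Define a function of the design by
\[
\Gamma=2\sum_{m=1}^D\E\big\{(\gamma^\top\gamma')^{2m}(T|R|+2\sqrt M)^m\mid\xi_1,\dots,\xi_n\big\}.
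\]
We have $\sqrt M\le M/\sqrt n$, and $\gamma^\top\gamma'$ is independent of $R$. Using \eqref{overlap} again, and taking the constant in $\eta$ large enough,
\[
\E\Gamma\le2\sum_{m=1}^D(Cm^3M/\Lambda)^m\le\eta^2/16.
\]

\paragraph{Step 3: Hermite coefficients.}
Stack the observations in $Y\in\R^{Mp}$. Let $H_\nu$ be the orthonormal Hermite polynomials for the null law $\mathcal N(0,I)$. For $\alpha\in\mathcal G$, the covariance of $Y$ is $I+B$, where $B$ is block diagonal with blocks $a_i\gamma\gamma^\top$. Let $c_\nu=\E H_\nu(Y)$ under this model. The generating function is
\[
\sum_\nu\frac{c_\nu u^\nu}{\sqrt{\nu!}}=\E e^{u^\top Y-\|u\|_2^2/2}=e^{u^\top Bu/2}.
\]
So $c_\nu=0$ for odd $|\nu|$, and otherwise $c_\nu$ is homogeneous of degree $|\nu|/2$ in $B$.

Since $\|B\|<1$, the likelihood ratio with respect to the null law is square integrable. A Gaussian integral shows that two such ratios have inner product $\det(I-BB')^{-1/2}$. Replace $B$ by $wB$ for $w\in[0,1]$, and apply Parseval's identity. Comparing coefficients gives
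\[
\sum_{|\nu|=2m}c_\nu c_\nu'=(\gamma^\top\gamma')^{2m}\,[w^m]\prod_i(1-wa_ia_i')^{-T/2},
\]
where $[w^m]$ extracts the coefficient of $w^m$. On the complex circle $|w|=(T|R|+2\sqrt M)^{-1}$, the product has modulus at most
\[
\exp(T|R||w|/2+M|w|^2/2)\le e^{5/8}<2.
\]
Cauchy's estimate now gives, for $\alpha,\alpha'\in\mathcal G$,
\begin{equation}\label{herm}
\Big|\sum_{|\nu|=2m}c_\nu c_\nu'\Big|\le2(\gamma^\top\gamma')^{2m}(T|R|+2\sqrt M)^m.
\end{equation}

\paragraph{Step 4: the design and part (1).}
Let $\Xi$ have rows $\xi_i^\top$, and let $g$ be a standard Gaussian vector. For any bounded set $\mathcal U$, the matrix deviation inequality \citep[Theorem 9.1.1]{vershynin18} gives
\[
\E\sup_{u\in\mathcal U}\big|n^{-1/2}\|\Xi u\|_2-\|u\|_2\big|\le Cn^{-1/2}\,\E\sup_{u\in\mathcal U}|g^\top u|.
\]
For $\mathcal U=\{\|u\|_1\le4\sqrt s\}$, this quantity and $\E\sup_{\mathcal U}|\bar\xi^\top u|$ are at most $C\sqrt{s\log q/n}$. For the Euclidean unit ball, both are at most $C\sqrt{q/n}$. Moreover,
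\[
\|Xv\|_n^2=v_1^2+n^{-1}\|\Xi v_{-1}-(\bar\xi^\top v_{-1})1\|_2^2.
\]
By Markov's inequality, with probability at least $3/4$, (A2) holds with $\kappa=1/4$, and also $\mu_{\min}(\Omega)\ge1/4$ if $n\ge Cq$. The leverage bound in Corollary~\ref{cor} then gives $\ell\le C\min(n,q)$.

Markov's inequality also shows that $\Gamma\le\eta^2/4$ with probability at least $3/4$, and that $\mathcal G$ has prior mass at least $1/2$ with probability at least $1-4/n$. Fix a design with all these properties. Let $\mathcal P$ consist of the null model and all models in the support of the prior with $\alpha\in\mathcal G$.

For the latter models, (A1) holds with $K=2$, and (A3) holds by construction. Since $|\log\lambda_i|\le1/2$, (A2) gives $b\ge e^{-1/2}b_0/2\ge b_0/4$. The proof of Corollary~\ref{cor} then gives $\theta>0$. As $\Psi_i=I-\gamma\gamma^\top$ does not depend on $i$, (A4) holds.

\paragraph{Step 5: part (2).}
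Condition the prior on $\mathcal G$. This multiplies the density of a pair of draws by at most four. The conditioned prior is symmetric in $\alpha$, so $\E\alpha=0$. By \eqref{herm},
\[
\sum_{|\nu|\le D}\|\E(\alpha c_\nu)\|_2^2=\E\Big\{\alpha^\top\alpha'\sum_{1\le|\nu|\le D}c_\nu c_\nu'\Big\}\le4b_0^2\Gamma\le b_0^2\eta^2.
\]
Write $F=\sum_{|\nu|\le D}F_\nu H_\nu$, and let $r_0^2$ be its maximum risk over $\mathcal P$. Its risk at the null model is $\sum_\nu\|F_\nu\|_2^2$, so this sum is at most $r_0^2$. Under the conditioned prior, it follows that
\[
\E\,\alpha^\top F=\sum_\nu F_\nu^\top\E(\alpha c_\nu)\le r_0b_0\eta.
\]
Therefore $b_0^2=\E\,\alpha^\top(\alpha-F)+\E\,\alpha^\top F\le b_0r_0(1+\eta)$, which is (2).

\paragraph{Step 6: part (3).}
The Hellinger affinity of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is $\prod_j\{2\sqrt{t_j}/(1+t_j)\}^{1/2}$, where the $t_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. When both spectra lie in $[1/2,2]$, it is at most $\exp[-c\tr\{(\Sigma-\Sigma')^2\}]$.

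For two members of $\mathcal P$, the matrix $\Sigma_i-\Sigma_i'$ has rank at most two and trace $\lambda_i-\lambda_i'$. So the trace of its square is at least $(\lambda_i-\lambda_i')^2/2$. The two coefficient vectors differ in at most $2s$ entries. By (A2), the affinity of the two joint laws is at most
\[
\exp(-cM\|\lambda-\lambda'\|_n^2)\le\exp(-c'M\|\alpha-\alpha'\|_2^2),
\]
where $c'>0$ is absolute and the null model has $\alpha=0$. The affinity bounds the probability that one model has likelihood at least that of the true model. A union bound over $|\mathcal P|\le1+(2p)^k(2q)^s$ models proves (3).\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We first record facts that apply to both estimators. Put
\[
h=Xm,\qquad v=\beta^\circ-\beta^*,\qquad u=Xv,\qquad r=\hat z/\lambda-1.
\]
Then $\|u\|_\infty\le2K+1$ and $\hat ze^{-X\beta^\circ}=(1+r)e^{-u}$. Expanding $e^{-u}$ in \eqref{onestep} gives
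\begin{equation}\label{expand}
\hat\psi-c^\top\beta^*=\ip hr+(c-\Omega m)^\top v-\ip{hr}u+O\big(\ip{|h|(1+|r|)}{u^2}\big).
\end{equation}
Every $g\in\R^n$ satisfies $\|g\|_\infty\le\sqrt M\|g\|_n$. Integrating \eqref{tail} therefore gives, for fixed $g$,
\begin{equation}\label{fourth}
\E\{\ip gr^4\mathbf 1_\cE\}\le C\|g\|_n^4/M^2.
\end{equation}
Take $g$ to be the $i$th coordinate vector divided by $\omega_i$, so that $\|g\|_n\le\sqrt M$. Then \eqref{fourth} gives $\E(r_i^4\mathbf 1_\cE)\le C$. Likewise, \eqref{tail} with $t=2\log M$ gives $\|r\|_\infty=O_p(\log M)$.

For fixed $h$, Proposition~\ref{prop} yields
\[
\ip hr=\frac1M\sum_{i,t}h_i\Big\{\frac{(\gamma^\top y_{it})^2}{\lambda_i}-1\Big\}+O_p\Big(\frac{\varepsilon\|h\|_n}{\sqrt M}\Big).
\]
The terms in braces are independent centered $\chi^2_1$ variables. By Lyapunov's theorem,
\begin{equation}\label{clt}
\frac{\sqrt M\ip hr}{\sqrt2\|h\|_n}\overset{\mathcal D}\longrightarrow\mathcal N(0,1)\qquad\text{whenever}\qquad\frac{\|h\|_\infty}{\sqrt M\|h\|_n}\to0.
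\end{equation}

Now consider the refitted estimator. By Theorem~\ref{thm:main}, $\PP(\hat A=A)\to1$, so we may replace $\hat A$ by $A$. Then $h$ is nonrandom and $\|h\|_n^2=c_A^\top\Omega_A^{-1}c_A$. Since $|A|\le2s$, (A2) gives $\Omega_A\succeq\kappa I$. Write $\|w\|_{n,4}=\|w^2\|_n^{1/2}$. Every $w$ in the column space $\mathcal C$ of $X_A$ satisfies
\begin{equation}\label{inv}
\|w\|_\infty\le C\sqrt s\|w\|_n,\qquad\|w\|_{n,4}\le Cs^{1/4}\|w\|_n.
\end{equation}
In particular, \eqref{clt} applies.

As in Lemma~\ref{lem:lasso}, but with no penalty, $\|u\|_n^2\le C\ip{\lambda r}u$. By \eqref{fourth}, $\sum_{j\in A}\ip{\lambda X_j}r^2=O_p(s/M)$. Hence $\|u\|_n$ and $\|v\|_2$ are $O_p(\sqrt{s/M})$. By \eqref{inv}, $\|u\|_\infty=o_p(1)$, so the constraint in \eqref{lasso} is inactive with probability tending to one.

Let $P$ be the orthogonal projection onto $\mathcal C$ for the inner product $(w,w')\mapsto\ip{\lambda w}{w'}$. The score equations read
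\[
u=Pr-P(e^u-1-u).
\]
By \eqref{inv}, $(Pr)_i=\ip{\lambda g_i}r$ for a fixed $g_i\in\mathcal C$ with $\|g_i\|_n\le C\sqrt s$. So \eqref{fourth} gives $\|Pr\|_{n,4}=O_p(\sqrt{s/M})$. Using \eqref{inv} again,
\[
\|u\|_{n,4}\le O_p(\sqrt{s/M})+Cs^{1/4}\|u\|_{n,4}^2,\qquad s^{1/4}\|u\|_{n,4}\le C\sqrt s\|u\|_n=o_p(1).
\]
It follows that $\|u^2\|_n=O_p(s/M)$.

The second term of \eqref{expand} vanishes because $v$ is supported on $A$. The last two terms are bounded, up to constants, by
\[
\Big(\sum_{j\in A}\ip{hX_j}r^2\Big)^{1/2}\|v\|_2\qquad\text{and}\qquad\|h(1+|r|)\|_n\|u^2\|_n.
\]
Both are $O_p(\|h\|_ns/M)=o_p(\|h\|_n/\sqrt M)$. The theorem follows from \eqref{clt}.\qed

\subsection{Proof of Theorem~\ref{thm:debias}}

Since $\ip{X_j}h=(\Omega m)_j\to1$, we have $\|h\|_n\ge1/(2K)$ eventually. Hence \eqref{clt} applies. By Theorem~\ref{thm:main}, $\|v\|_1=O_p(s\sqrt{\log q/M})$ and $\|u\|_n^2=O_p(s\log q/M)$. By \eqref{tail}, $\max_l|\ip{hX_l}r|=O_p(\|h\|_\infty\sqrt{\log q/M})$. The three remainder terms in \eqref{expand} are therefore of orders
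\[
\|\Omega m-c\|_\infty\,s\sqrt{\frac{\log q}M},\qquad\|h\|_\infty\frac{s\log q}M,\qquad\|h\|_\infty\frac{s\log q\,\log M}M
\]
in probability. Each is $o(M^{-1/2})$ by assumption.\qed

\end{document}
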